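\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Ds}{\mathcal{D}_s}
\newcommand{\Du}{\mathcal{D}_u}
\newcommand{\Dr}{\mathcal{D}_r}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat{w}_r}

\title{A Short Proof of the Certified Unlearning Bound\\ for Surrogate Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

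\begin{abstract}
Certified unlearning scales its noise to a bound on the distance between the unlearned model and the retrained model. Basaran, Ahmed, Roy-Chowdhury and G\"uler gave such a bound for a Newton update whose Hessian comes from a surrogate dataset. Their proof passes through a third model, imports an error estimate for that model, and adds four lemmas. We give a short, self-contained proof. Retraining and unlearning solve two linear systems with the same right-hand side, and the bound follows by subtracting one from the other. The argument shows that the first of the two terms in the bound can be deleted when the datasets are large relative to the forget set. It also makes the sampling step rigorous. Two examples show that our corrections to the printed statement are necessary.
\end{abstract}

\section{Introduction}

Privacy law can require that the influence of particular samples be removed from a trained model. Retraining achieves this at a high cost. A cheaper method takes one Newton step towards the retrained model and hides the remaining error with noise \citep{guo,sekhari}. The step needs the Hessian of the training loss, which is unavailable once the source data and its statistics have been discarded.

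\citet{basaran} compute the Hessian on a \emph{surrogate dataset} instead. Their main result, Theorem~4.2 of their paper, bounds the resulting error in terms of the total variation distance between the source and surrogate distributions. To prove it they introduce the Newton iterate that the source data would have produced. Its distance to the retrained model is bounded by Lemma~3 of \citet{sekhari}, which rests on a stability lemma for empirical minimizers. Its distance to the unlearned model is bounded through four more lemmas, ending with a perturbation estimate for matrix inverses. This suggests a question:
\begin{itemize}
\item \emph{Can the unlearned model be compared with the retrained model directly?}
\end{itemize}

\noindent\textbf{Main Result.} It can. Let $u$ and $s$ be the displacements of the trained model under retraining and under unlearning, and let $g$ be the total gradient of the forgotten samples. Then
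\[
Mu=g=As,\qquad\text{and hence}\qquad M(u-s)=(A-M)s.
\]
Here $A$ is the surrogate estimate of the retain Hessian, and $M$ is the true retain Hessian averaged along the segment from the trained to the retrained model. Both matrices are positive definite, so the theorem reduces to a bound on $\norm{A-M}$ (Theorem~\ref{thm:main}).

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove the bound without the third model, the imported Newton estimate, the stability lemma, or a formula for a difference of inverses. The tools are the fundamental theorem of calculus and the strong law of large numbers.
\item For each size of the forget set, we obtain the printed bound with its first term deleted. One more identity gives the two-term bound for all admissible sizes at once.
\item The original proof replaces empirical Hessians by their expectations in an approximate equality. We prove the inequality that is needed. We also show that the printed bound fails at total variation distance zero, and that uniformity in the forget set requires a square on the Lipschitz constant.
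\end{itemize}

\section{Related Works}

\noindent\textbf{\textit{Certified Unlearning.}} Newton updates were introduced to certified removal by \citet{guo}. The error estimate for the exact Hessian is due to \citet{sekhari}. \citet{heinzler} refine it using the curvature of the retain set, and \citet{rubinstein} analyze the Newton step under local assumptions. For inexact Hessians, \citet{suriyakumar} use an optimizer comparison lemma, and \citet{prakash} use the resolvent identity. These works do not concern a surrogate distribution.

\medskip
\noindent\textbf{\textit{Source-Free Unlearning.}} \citet{ahmed} estimate the retain Hessian from the forget set and bound a gradient residual. The mechanism and the theorem studied here belong to \citet{basaran}, whose proof is the only earlier one we know. We keep their idea of comparing expected Hessians through total variation, and their way of separating off the difference in sample sizes.

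\medskip
\noindent\textbf{\textit{Averaged Hessians.}} Writing a difference of gradients as an averaged Hessian times a displacement is classical in the analysis of Newton-type methods \citep{ortega}. It is applied to data deletion by \citet{rad} and \citet{giordano}. The finite-net argument for uniform laws of large numbers is also standard \citep[Chapter~19]{vaart}. Neither device is ours. Our contribution is to reduce the surrogate bound to them, and to observe that the slack in its total variation term absorbs both the sampling error and, for small forget sets, the Newton error.

\section{Preliminaries and Problem Formulation}

\noindent\textbf{Data and models.} The source dataset $\D$ and the surrogate dataset $\Ds$ consist of the first $n_1$ and $n_2$ terms of two independent i.i.d.\ sequences, with laws $\rho$ and $\nu$ on $\mathcal X\times\mathcal Y$. We write $\TV(\rho,\nu)=\sup_E|\rho(E)-\nu(E)|$. The forget set $\Du\subset\D$ has $m\ge1$ samples and may depend on the data in any way. The retain set is $\Dr=\D\setminus\Du$.

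Models lie in a convex set $\Hy\subset\mathbb R^d$ with nonempty interior. For a dataset $S$, let $\loss(S,w)$ be the average of the loss $\loss(z,w)$ over $z\in S$, and let $H_S(w)$ be its Hessian. Norms are Euclidean for vectors and spectral for matrices. The trained model $w^*\in\Hy$ and the retrained model $w_r^*\in\Hy$ are empirical minimizers. As in the proofs of \citet{sekhari} and \citet{basaran}, they are taken to be stationary:
\begin{equation}\label{eq:stat}
\nabla\loss(\D,w^*)=0,\qquad \nabla\loss(\Dr,w_r^*)=0.
\end{equation}
We abbreviate $H_S(w^*)$ to $H_S$.

\medskip
\noindent\textbf{Certified Unlearning.} A certificate compares the noisy unlearned model with the noisy retrained model in the following sense.

\begin{definition}\label{def:ind}
Random vectors $X$ and $Y$ are \emph{$(\epsilon,\delta)$-indistinguishable} if $\Pr(X\in T)\le e^\epsilon\Pr(Y\in T)+\delta$ for every measurable $T$, and likewise with $X$ and $Y$ exchanged.
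\end{definition}

\noindent\textbf{Second-order unlearning.} The update analyzed in Appendix~C of \citet{basaran} is
\begin{equation}\label{eq:update}
\wh=w^*+m\,(n_2H_{\Ds}-mH_{\Du})^{-1}\nabla\loss(\Du,w^*).
\end{equation}
Define the surrogate term
\begin{equation}\label{eq:ds}
\Delta_s(\tau)=\norm{\nabla\loss(\Du,w^*)}\,
\frac{m|n_1-n_2|\beta+2mn_2\beta\tau}{(n_1\alpha-m\beta)(n_2\alpha-m\beta)},
\end{equation}
with the constants of Assumption~\ref{ass:loss} below. Their theorem asserts that, for sufficiently large $n_1$ and $n_2$,
\begin{equation}\label{eq:printed}
\norm{w_r^*-\wh}\le\frac{2\gamma Lm^2}{\alpha^3n_1^2}+\Delta_s\big(\TV(\rho,\nu)\big).
\end{equation}
They write $n_1-n_2$ and assume $n_1\ge n_2$ in the proof. The absolute value covers both orders. They also require $n_1,n_2\ge m\beta/\alpha$. We take these inequalities to be strict, since \eqref{eq:ds} is undefined at equality.

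\section{Methodology}

The proof has three steps.
\begin{enumerate}
\item \textbf{(Two linear systems.)} Retraining is an exact Newton-type step for the averaged Hessian $M$, and unlearning is the same step for the surrogate matrix $A$.
\item \textbf{(Hessian comparison.)} The two matrices differ because the point of evaluation moves and because the dataset changes. We bound each effect.
\item \textbf{(Subtraction.)} We subtract the two systems and take norms.
\end{enumerate}
The hypotheses on the loss are those of \citet{basaran}. Appendix~\ref{app:ass} records the form in which we use them.

\begin{assumption}\label{ass:loss}
For every sample $z$, the function $\loss(z,\cdot)$ on $\Hy$ has Lipschitz constant $L$, strong convexity constant $\alpha>0$, smoothness constant $\beta$, and a $\gamma$-Lipschitz Hessian.
\end{assumption}

\subsection{Theoretical Principles}

\begin{theorem}\label{thm:main}
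Let Assumption~\ref{ass:loss} hold, and let $\tau>0$ satisfy $\tau\ge\TV(\rho,\nu)$. Almost surely there is an $n_0$ such that the following hold for all $n_1,n_2\ge n_0$ and every forget set satisfying \eqref{eq:stat} and $n_1,n_2>m\beta/\alpha$.
\begin{enumerate}
\item[(a)] If $n_2\ge\gamma Lm/(2\alpha\beta\tau)$, then
\[
\norm{w_r^*-\wh}\le\Delta_s(\tau).
\]
\item[(b)] With no further condition,
\[
\norm{w_r^*-\wh}\le\frac{2\gamma L^2m^2}{\alpha^3n_1^2}+\Delta_s(\tau).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

When $\rho\ne\nu$, take $\tau=\TV(\rho,\nu)$. The theorem then covers both readings of ``sufficiently large''.
\begin{itemize}
\item If the threshold may depend on $m$, part (a) proves \eqref{eq:printed} exactly as printed, for every $L$, and shows that its first term is unnecessary.
\item If the threshold may not depend on $m$, part (b) proves \eqref{eq:printed} with $L^2$ in place of $L$, and hence as printed when $L\le1$. Under this reading the bound is false without the square (Example~\ref{ex:L}). The omission appears to be a misprint: the square is present in Lemma~3 of \citet{sekhari} and in Appendix~D.1 of \citet{basaran}.
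\end{itemize}
When $\rho=\nu$, every $\tau>0$ is allowed, and the bound with $\tau=0$ is false because of sampling error (Example~\ref{ex:zero}). If one identifies empirical Hessians with their expectations, as the original proof does, then our proof of (b) applies to $\tau=0$ as well.

The certificate follows in the usual way.

\begin{theorem}\label{thm:cert}
Fix datasets for which a bound of Theorem~\ref{thm:main} holds, and call that bound $\Delta$. Let $\epsilon,\delta\in(0,1)$ and $\xi\sim\mathcal N(0,\sigma^2I)$, where $\sigma=(\Delta/\epsilon)\sqrt{2\ln(1.25/\delta)}$. Then $\wh+\xi$ and $w_r^*+\xi$ are $(\epsilon,\delta)$-indistinguishable.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cons}.
\end{proof}

As in the proof of Theorem~4.3 of \citet{basaran}, the two models receive noise of the same scale.

\subsection{From Theory to Practice}

Since $\tau$ need only be an upper bound, the Kullback--Leibler form used for noise calibration by \citet{basaran} is a special case.

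\begin{corollary}\label{cor:kl}
If $\rho\ne\nu$, then Theorems~\ref{thm:main} and~\ref{thm:cert} hold with $\tau=\sqrt{1-\exp(-\KL(\nu\|\rho))}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cons}.
\end{proof}

\noindent\textbf{\textit{The weight of the surrogate Hessian.}} Algorithm~1 of \citet{basaran} writes a single size $n$ where their analysis uses $n_2$. The reading $n=n_1$ is covered too. The three steps of our proof use $n_2$ only as the weight of $H_{\Ds}$, so they give the same bounds with that weight changed to $n_1$. For $n_1\ge n_2$ this does not increase \eqref{eq:ds}, because $t/(t\alpha-m\beta)$ decreases for $t>m\beta/\alpha$.

\section{Conclusion}

The error bound for unlearning with surrogate data is a comparison of two linear systems with a common right-hand side. This gives a short proof that relies on no earlier unlearning result. It also shows that the Newton term is needed only when the forget set is large relative to $\tau n_2$.

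\section*{Impact Statement}

This paper analyzes an existing mechanism. The certificate requires valid constants for the loss and a true upper bound on the statistical distance. It makes no claim for heuristic estimates of these quantities.

\appendix

\section{Assumptions}\label{app:ass}

The loss is measurable in $z$ and twice differentiable in $w$. In terms of derivatives, Assumption~\ref{ass:loss} says that for all $z$ and all $w,w'\in\Hy$,
\begin{gather*}
\norm{\nabla\loss(z,w)}\le L,\qquad \alpha I\preceq\nabla^2\loss(z,w)\preceq\beta I,\\
\norm{\nabla^2\loss(z,w)-\nabla^2\loss(z,w')}\le\gamma\norm{w-w'}.
\end{gather*}
These bounds pass to averages over datasets. They force $\Hy$ to be bounded, since
$\alpha\norm{w-w'}\le\norm{\nabla\loss(z,w)-\nabla\loss(z,w')}\le2L$.

\section{Upper Bound for the Unlearning Error (Proof of Theorem~\ref{thm:main})}\label{app:main}

Randomness enters only through the following lemma. It is uniform in $w$ because $w^*$ depends on the data.

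\begin{lemma}\label{lem:lln}
Under the hypotheses of Theorem~\ref{thm:main}, almost surely there is an $n_0$ such that $\norm{H_{\D}(w)-H_{\Ds}(w)}\le\beta\tau$ for all $w\in\Hy$ and all $n_1,n_2\ge n_0$.
\end{lemma}

\begin{proof}
For a unit vector $v$ and $w\in\Hy$, let $h(z)=v^\top\nabla^2\loss(z,w)v\in[\alpha,\beta]$. Hessians are symmetric, so it suffices to show that the averages of every such $h$ over $\D$ and $\Ds$ differ by at most $\beta\tau$. The expectations satisfy
\[
|\mathbb E_\rho h-\mathbb E_\nu h|=\Big|\int_\alpha^\beta\big(\rho(h>t)-\nu(h>t)\big)\,dt\Big|\le(\beta-\alpha)\tau.
\]
The pairs $(v,w)$ form a bounded set, and $h(z)$ is Lipschitz in $(v,w)$ uniformly in $z$. So finitely many of the functions $h$ approximate all the others to within $\alpha\tau/4$ in the supremum norm. By the strong law of large numbers, almost surely the two averages of each of these finitely many functions differ by at most $(\beta-\alpha/2)\tau$ for all large $n_1,n_2$. Passing to an arbitrary $h$ adds at most $\alpha\tau/2$.
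\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $n_0$ from Lemma~\ref{lem:lln}. Put $k=n_1-m$, so that $k\alpha\ge n_1\alpha-m\beta>0$. By \eqref{eq:stat},
\begin{equation}\label{eq:g}
g:=m\nabla\loss(\Du,w^*)=-k\nabla\loss(\Dr,w^*),\qquad\text{so}\qquad\norm g\le L\min(m,k).
\end{equation}

\noindent\textbf{1. Two linear systems.} Let $u=w_r^*-w^*$ and $s=\wh-w^*$. We must bound $\norm{u-s}$. Define
\[
M=k\int_0^1H_{\Dr}(w^*+tu)\,dt\succeq k\alpha I,\qquad
A=n_2H_{\Ds}-mH_{\Du}\succeq(n_2\alpha-m\beta)I.
\]
The fundamental theorem of calculus gives $Mu=k\nabla\loss(\Dr,w_r^*)-k\nabla\loss(\Dr,w^*)=g$. The update \eqref{eq:update} says that $As=g$. Thus
\begin{equation}\label{eq:sys}
Mu=g=As,\qquad \norm u\le\frac{\norm g}{k\alpha},\qquad \norm s\le\frac{\norm g}{n_2\alpha-m\beta}.
\end{equation}

\noindent\textbf{2. Hessian comparison.} Let $B=kH_{\Dr}=n_1H_{\D}-mH_{\Du}$. The Lipschitz property of the Hessian and Lemma~\ref{lem:lln} give, respectively,
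\begin{align}
\norm{B-M}&\le\frac{k\gamma\norm u}{2}\le\frac{\gamma\norm g}{2\alpha},\label{eq:BM}\\
\norm{A-B}&=\norm{(n_2-n_1)H_{\D}+n_2(H_{\Ds}-H_{\D})}\le|n_1-n_2|\beta+n_2\beta\tau.\label{eq:AB}
\end{align}

\noindent\textbf{3. Subtraction.} In case (a), the bound \eqref{eq:BM} is at most $\gamma Lm/(2\alpha)\le n_2\beta\tau$. By \eqref{eq:sys} we have $M(u-s)=(A-M)s$, and so
\[
\norm{u-s}\le\frac{\norm{A-M}\,\norm s}{k\alpha}
\le\frac{\big(|n_1-n_2|\beta+2n_2\beta\tau\big)\norm g}{k\alpha\,(n_2\alpha-m\beta)}\le\Delta_s(\tau).
\]
For (b), write the same identity as $B(u-s)=(B-M)u+(A-B)s$. Since $B\succeq k\alpha I$, the bounds \eqref{eq:sys}--\eqref{eq:AB} give
\[
\norm{u-s}\le\frac{\norm{B-M}\,\norm u+\norm{A-B}\,\norm s}{k\alpha}
\le\frac{\gamma\norm g^2}{2\alpha^3k^2}+\Delta_s(\tau).
\]
Finally, \eqref{eq:g} gives $\norm g/k\le Lm/\max(m,k)\le2Lm/n_1$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:cert} and Corollary~\ref{cor:kl}}\label{app:cons}

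The Gaussian mechanism \citep[Theorem~A.1]{dwork} gives the following. Let $\epsilon,\delta\in(0,1)$, $\norm{a-b}\le\Delta$ and $\sigma>(\Delta/\epsilon)\sqrt{2\ln(1.25/\delta)}$. Then vectors with laws $\mathcal N(a,\sigma^2I)$ and $\mathcal N(b,\sigma^2I)$ are $(\epsilon,\delta)$-indistinguishable. The boundary value of $\sigma$ follows by continuity if $\Delta>0$ and is trivial if $\Delta=0$. Taking $a=\wh$ and $b=w_r^*$ proves Theorem~\ref{thm:cert}.

Corollary~\ref{cor:kl} follows from the inequality $\TV(\rho,\nu)\le\sqrt{1-\exp(-\KL(\nu\|\rho))}$ of \citet{bh}. \qed

\section{Necessity of the Corrections}

These examples are not used in the proof. They show that \eqref{eq:printed} fails in the two situations where Theorem~\ref{thm:main} departs from it. Both have $d=1$ and $n_1=n_2=n$, and use the notation of Appendix~\ref{app:main}.

\begin{example}[$\tau=0$ is impossible]\label{ex:zero}
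Let $\loss((x,y),w)=x(w-y)^2/2$ on $\Hy=[-1,1]$, and let $\rho=\nu$ be uniform on $\{1,2\}\times\{-1,1\}$. Then $\alpha=1$, $\beta=2$, $L=4$ and $\gamma=0$, so the right-hand side of \eqref{eq:printed} is zero. The minimizers are weighted means of labels and satisfy \eqref{eq:stat}.

Forget the first sample. The loss is quadratic, so $M=B$, and therefore $u=g/B$ and $s=g/A$. We have $g\ne0$ unless all labels in $\D$ agree. Also $A-B$ is the difference between the sums of $x$ over $\Ds$ and over $\D$, which vanishes with probability $\binom{2n}{n}4^{-n}\to0$. Hence $u\ne s$ with probability tending to one.
\end{example}

\begin{example}[Uniformity in $m$ requires the square]\label{ex:L}
Let $\loss(y,w)=c(e^w-yw)$ for $y\in\{1,2\}$ and $w\in\Hy=[0,\ln2]$. Then $\alpha=L=c$ and $\beta=\gamma=2c$. Let $\rho$ be uniform and let $\nu(\{1\})=\frac12+\tau$, so that $\TV(\rho,\nu)=\tau$. Take $n=4m>m\beta/\alpha$, and forget $m$ samples with $y=1$. Almost surely these exist for all large $n$.

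The mean label $\bar y$ of $\D$ tends to $3/2$. We have $w^*=\ln\bar y$ and $w_r^*=\ln\frac{4\bar y-1}{3}$, both stationary, and $s=\frac{\bar y-1}{3\bar y}$. Hence, almost surely,
\[
|u-s|\longrightarrow\tfrac19-\ln\tfrac{10}{9}>0.005.
\]
The right-hand side of \eqref{eq:printed} equals $\frac1{4c}+4\tau(\bar y-1)$ and tends to $\frac1{4c}+2\tau$. For $c=1000$ and $\tau=0.001$ this limit is $0.00225$, so \eqref{eq:printed} fails for all large $m$.
\end{example}

\end{document}
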